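# Minimax regret bounds for pooling unordered categories in continuous-discrete density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and $Y$ takes $m$ unordered values with probabilities $\pi_v$. The conditional densities of $X$ lie between known positive constants and in a ball of $B^s_{r,q}$, with $r>1$ and $d/r<s<\bar s$ for a known $\bar s$. No relation between them is assumed. We construct one estimator whose squared $L^2$ risk, at every such distribution, exceeds that of the best label-symmetric estimator for that distribution by at most

$$C\sum_v\pi_v\Big(n^{-1}\min\big\{\pi_v^{-1},\exp\big(C(n\pi_v)^{\frac{d}{2s+d}}\big)\big\}\Big)^{\frac{2s}{2s+d}}.$$

For every $\pi$ we prove a minimax lower bound of the same form, with a smaller constant in both places. Consequently, the worst-case regret over all $m$ and $\pi$ has exact order $(\ln n)^{-2s/d}$. For uniform $\pi$ and $m\gtrsim n$, the regret has exact order $n^{-2s/(2s+d)}$, the rate for a single density.

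**Keywords:** Continuous-discrete density; Conditional density; Besov spaces; Compound decisions; Minimax regret

## 1 Introduction

### 1.1 Introduction

Many data sets pair a continuous measurement with a category. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with joint density

$$f(x,v)=\pi_vf_v(x),\qquad x\in[0,1]^d,\quad v\in\{1,\dots,m\},$$

where $\pi_v=P(Y=v)>0$ and $f_v$ is the density of $X$ given $Y=v$. We want to estimate $f_1,\dots,f_m$. In a series system, for instance, $X$ is the failure time and $Y$ names the component that failed.

For fixed $m$, wavelet estimators were studied by Chesneau, Dewan and Doosti [4], by Chesneau and Doosti [5], and under $L^p$ risk by Hu, Zeng and Wang [14], who single out the multivariate conditional density as a challenge. With $m$ fixed, the discrete variable does not affect the rate [7]. It matters when categories are numerous and must share their data.

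The construction in [14] interpolates between the labels $v$ and $v+1$, but the numbering of components is arbitrary. Existing guarantees for pooling assume some structure: smoothness along a known order [18], a few common mixture components [8], or a hierarchical model [17]. Kernel methods for unordered categories choose a smoothing parameter by cross-validation [11]. We ask whether one can pool as well as *every* method that ignores the numbering, without assuming any structure, and at what cost.

This is a compound decision problem in the sense of Robbins [22]. For estimating $\pi$ alone under Kullback loss it was posed by Orlitsky and Suresh [19]. Han, Niles-Weed, Shen and Wu [13] obtained the regret $\min\{m/n,n^{-2/3}\}$ for that problem, up to logarithms and under Poisson sampling. Regret rates are also known for normal and Poisson means [16, 21]. Here each category carries an infinite-dimensional parameter, and we know of no earlier minimax regret rate for this model.

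We give upper and lower bounds of the same form for every $\pi$, for Besov densities bounded above and below. They show a transition when a category has about $(\ln n)^{(2s+d)/d}$ observations. Well above that size, the worst-case regret is of the same order as the risk of not pooling. Well below it, the optimal way of pooling can be learned at nearly the rate for one density.

### 1.2 Notations and definitions

Let $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. Fix a tensor product basis of boundary-corrected Daubechies wavelets [6] with regularity larger than $\bar s$. List it as $\psi_1,\psi_2,\dots$, with the scaling functions first and then the wavelets level by level. The span of the scaling functions contains the constants. For $0<s<\bar s$ we use the equivalent Besov norm

$$\|g\|_{B^s_{r,q}}:=\Big\|\Big\{2^{j(\frac sd+\frac12-\frac1r)}\big\|(\langle g,\psi_i\rangle)_{2^j\le i<2^{j+1}}\big\|_{l^r}\Big\}_{j\ge0}\Big\|_{l^q}.$$

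It does not increase when $s$ or $r$ decreases or $q$ increases.

Fix $A>1$. Let $\mathcal P$ be the set of probability densities on $\Omega$ with values in $[1/A,A]$, and put $\mathcal F:=\{g\in\mathcal P:\|g\|_{B^s_{r,q}}\le H\}$. Our standing assumption is

$$1<r\le\infty,\qquad1\le q\le\infty,\qquad d/r<s<\bar s,\qquad H>\|1\|_{B^s_{r,q}}.\tag{1.1}$$

The members of $\mathcal F$ are then uniformly Hölder continuous. Write

$$\alpha:=\frac sd,\qquad\beta:=\frac{2s}{2s+d},\qquad\gamma:=\frac d{2s+d},$$

so that $\beta+\gamma=1$ and $\beta=2\alpha\gamma$. Constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\sim$, depend only on $d,s,r,q,H,A$ and the basis.

Let $h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and let $\mathrm{KL}$ be the Kullback divergence. For $g,g'\in\mathcal P$ we have $\|g-g'\|^2\le2A$ and

$$\frac{\|g-g'\|^2}{4A}\le h^2(g,g')\le\mathrm{KL}(g,g')\le\int\frac{g^2}{g'}-1\le A\|g-g'\|^2.\tag{1.2}$$

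The risk of an estimator $\tilde f=(\tilde f_1,\dots,\tilde f_m)$ is

$$R(\tilde f,f):=\sum_v\pi_vE\|\tilde f_v-f_v\|^2.$$

We call $\tilde f$ *symmetric* if permuting the labels in the data permutes its components in the same way. Define

$$R^*(f):=\inf_{\tilde f\text{ symmetric}}R(\tilde f,f),\qquad\mathfrak R(n,\pi):=\inf_{\tilde f}\sup_{f_1,\dots,f_m\in\mathcal F}\big[R(\tilde f,f)-R^*(f)\big].$$

The estimator in $R^*(f)$ may be designed for the true $f$. Thus $R^*(f)$ is the risk of an oracle who knows the list of pairs $(\pi_v,f_v)$ but not their labels. In the *minimax regret* $\mathfrak R(n,\pi)$, the infimum runs over all estimators, which may depend on $\pi$ and $\mathcal F$.

Let $S_v=(X_{v,1},\dots,X_{v,N_v})$ list the $X_i$ with $Y_i=v$ in order of appearance. A *$k$-rule* is a measurable map $\delta:\Omega^k\to\mathcal P$, so a $0$-rule is a density. A *prior* $G$ is a finitely supported probability measure on $\mathcal F$. Its mixture and its Bayes $k$-rule are

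$$p_G^k:=\int g^{\otimes k}\,dG(g),\qquad\delta_G^k(x_1,\dots,x_k):=\frac{p_G^{k+1}(x_1,\dots,x_k,\cdot)}{p_G^k(x_1,\dots,x_k)}.$$

The set of all $p^k_G$ is denoted by $\mathcal M_k$.

### 1.3 Main results

We first define the estimator. Let $\Gamma_n$ consist of the quadruples $(s',r',H',\varepsilon)$ with

$$ns'\in\mathbb Z,\quad r'\in\{1+i/j:1\le i,j\le n\},\quad H'\in\{1,\dots,n\},\quad\varepsilon\in\{1,2^{-1},\dots,2^{-n}\}$$

such that $(s',r',\infty,H')$ satisfies (1.1). For each quadruple choose a smallest set $\mathcal N$ of priors whose mixtures form a Hellinger $\varepsilon$-net of the corresponding class $\mathcal M_{k+1}$.

The dictionary $\mathcal D_{n,k}$ consists of all the resulting rules $\delta^k_G$, $G\in\mathcal N$. Each has the weight $L(\delta):=\ln(2|\Gamma_n||\mathcal N|)$, the least value being used if it occurs repeatedly. Hence $\sum e^{-L(\delta)}\le1/2$. Put $\Phi(g,x):=\|g\|^2-2g(x)$. Ties below are broken in a fixed order.

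The *unpooled rule* $\delta_k^{\rm own}$ returns the $g\in\mathcal D_{k,0}\cup\{1\}$ minimizing $\sum_{i\le k}\Phi(g,x_i)+32AL(g)$, where $L(1):=\ln2$. We set $\delta^{\rm own}_0:=1$.

Let $K_1:=\exp\sqrt{\ln n}$. For $k>K_1$ put $\hat\delta_k:=\delta_k^{\rm own}$. For $0\le k\le K_1$ let $\hat\delta_k$ minimize

$$\sum_{v:\,N_v=k+1}\Phi\big(\delta(X_{v,1},\dots,X_{v,k}),X_{v,k+1}\big)+32AL(\delta)$$

over $\mathcal D_{n,k}\cup\{\delta_k^{\rm own}\}$, where $L(\delta_k^{\rm own}):=\ln2$. The estimator is

$$\hat f_v:=\hat\delta_{N_v}(S_v).\tag{1.3}$$

It is symmetric. It uses $A$ and $\bar s$, but not $\pi,s,r,q$ or $H$. Learning from the categories seen $k+1$ times how to treat those seen $k$ times is the idea of Good [9] and Robbins [23]. A least squares version for Poisson means appears in [15].

For $a>0$ define

$$\Psi_a(n,\pi):=\sum_v\pi_v\left(\frac{\min\{\pi_v^{-1},\,e^{a(n\pi_v)^\gamma}\}}n\right)^\beta\ \ge\ n^{-\beta}.$$

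We begin with the lower bound.

**Theorem 1.1** *Under (1.1) there is $c>0$ such that, for all $n\ge2$, $m\ge1$ and $\pi$,*

$$\mathfrak R(n,\pi)\ge c\,\Psi_c(n,\pi).$$

The estimator (1.3) satisfies a bound of the same form.

**Theorem 1.2** *Under (1.1) there is $C>0$ such that, for all $n\ge2$, $m\ge1$, $\pi$ and $f_1,\dots,f_m\in\mathcal F$,*

$$R(\hat f,f)\le R^*(f)+C\,\Psi_C(n,\pi).$$

**Corollary 1.1** *Assume (1.1). Then*

$$\sup_{m,\pi}\mathfrak R(n,\pi)\sim(\ln n)^{-2s/d}.$$

*Let $\pi$ be uniform and $m_n:=n(\ln n)^{-(2s+d)/d}$. Then, for some $c>0$,*

$$\mathfrak R(n,\pi)\ \begin{cases}\sim(m/n)^\beta&\text{if }m\le c\,m_n,\\=n^{-\beta+o(1)}&\text{if }n\to\infty\text{ and }m/m_n\to\infty,\\\sim n^{-\beta}&\text{if }m\gtrsim n.\end{cases}$$

*The estimator (1.3) attains all these rates.*

*Remark 1.1* The coefficient of $R^*(f)$ in Theorem 1.2 is one. Kernel smoothing over unordered categories, clustering, low-rank methods and exchangeable hierarchical Bayes procedures are therefore all matched at once, at every $f$ in the model, up to the stated regret. When $\max_vn\pi_v$ is bounded, that regret is of order $n^{-\beta}$. This much is unavoidable even if all $f_v$ are known to be equal.

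The same estimator can be compared with its competitors under other losses. Put $R_{\rm KL}(\tilde f,f):=\sum_v\pi_vE\,\mathrm{KL}(f_v,\tilde f_v)$ and $R_p(\tilde f,f):=(\sum_v\pi_vE\|\tilde f_v-f_v\|_p^p)^{1/p}$.

**Corollary 1.2** *In the setting of Theorem 1.2, let $\tilde f$ be symmetric and $1\le p<\infty$. Then*

$$R_p(\hat f,f)\le2R_p(\tilde f,f)+C\,\Psi_C(n,\pi)^{1/\max\{p,2\}}.$$

*If the $\tilde f_v$ are densities, then also $R_{\rm KL}(\hat f,f)\le R_{\rm KL}(\tilde f,f)+C\,\Psi_C(n,\pi)$.*

*Remark 1.2* The two theorems have different constants inside the exponential. For uniform $\pi$ and $m_n\lesssim m\ll n$, they determine the order of $\ln(n^\beta\mathfrak R)$ but not its leading constant. We do not treat $r=1$ or vanishing densities. We do not claim that the $L^p$ remainder is optimal, or that (1.3) is computationally efficient.

## 2 Some lemmas

Put $b:=(1/r-1/2)_+$. By (1.1), $b<1/2$ and $b<\alpha$, so we can fix

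$$(\alpha-\tfrac12)_+<\tau<\tau_1<\tau_2<\alpha-b.\tag{2.1}$$

Fix $l_*$ such that $2^{l_*}$ exceeds the number of scaling functions. The first lemma uses the coefficient allocation of Birgé and Massart [3].

**Lemma 2.1** *For $g\in\mathcal F$ and $l\ge l_*$ there are index sets $\Lambda_l(g)$, increasing in $l$, with the following properties. Here $g^{[l]}:=\sum_{i\in\Lambda_l(g)}\langle g,\psi_i\rangle\psi_i$.*

(i) *$|\Lambda_l(g)|\le3\cdot2^l$, the map $\Lambda_l$ takes at most $e^{C2^l}$ values, and $\int g^{[l]}=1$.*

(ii) *$\sum_{i>N}\langle g-g^{[l]},\psi_i\rangle^2\le C2^{-2l\alpha}(1+N2^{-l})^{-2\tau_2}$ for all $N\ge0$.*

(iii) *$\mathcal F$ has a partition into at most $e^{C2^l}$ cells of $L^2$ diameter at most $C2^{-l\alpha}$, on each of which $\Lambda_l$ is constant.*

*Proof* Keep all indices $i<2^l$. For $t\ge0$, keep the $n_t:=\lfloor2^l(t+1)^{-3}\rfloor$ coefficients of largest modulus in the block $2^{l+t}\le i<2^{l+t+1}$. The logarithm of the number of choices is at most $\sum_t2^l(t+1)^{-3}\ln(e2^t(t+1)^3)\lesssim2^l$. This gives (i).

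The $l^{\min\{r,2\}}$ norm of that block is at most $H2^{-(l+t)(\alpha-b)}$. So its discarded part has $l^2$ norm at most

$$(n_t+1)^{-b}H2^{-(l+t)(\alpha-b)}\le H2^{-l\alpha}(t+1)^{3b}2^{-t(\alpha-b)},$$

and (ii) follows.

For (iii), put $g^{[l_*-1]}=0$. For $l_*\le j\le l$, the increment $g^{[j]}-g^{[j-1]}$ has norm $\lesssim2^{-j\alpha}$. Record $\Lambda_j(g)$, and record the increment to accuracy $2^{-l\alpha}2^{j-l}$. The logarithm of the number of records is $\lesssim\sum_{j\le l}2^j(l-j+1)\lesssim2^l$. $\square$

Given $k\ge1$, let $l_0$ be the least $l\ge l_*$ with $2^l\ge k^\gamma$, and put $D:=2^{l_0}$. Then

$$D\sim k^\gamma,\qquad kD^{-2\alpha}\le D,\qquad k\le e^{CD}.$$

In the next two proofs, a *cell* is one from Lemma 2.1(iii) with $l=l_0$.

**Lemma 2.2** *For every prior $G$ and $k\ge1$,*

$$\int_{\Omega^k}\frac{\int(g^{\otimes k})^2\,dG(g)}{p_G^k}\le e^{Ck^\gamma}.$$

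*Proof* Split the numerator over the cells. In each term, reduce the denominator to the contribution of the same cell. By convexity of $x\mapsto1/x$, each term then has integral at most $\sup(\int g^2/g')^k$, with $g,g'$ in one cell. By (1.2) this is at most $(1+CD^{-2\alpha})^k\le e^{CD}$. There are at most $e^{CD}$ cells. $\square$

The next lemma is the main step. Although $\mathcal M_k$ consists of densities of $kd$ variables, with arbitrarily many mixture components, its entropy bound has the same power of $\varepsilon$ as that of $\mathcal F$, without a logarithm. We need the following standard fact.

**Maurey's lemma** ([20]) *If $U$ is a set of vectors of norm at most $\varrho$ in a Hilbert space, every point of its convex hull is within $\varrho B^{-1/2}$ of an average of $B$ points of $U$.*

Combining it with a finite-dimensional projection, as in Step 5 below, goes back to Ball and Pajor [1].

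**Lemma 2.3** *For $k\ge1$ and $0<\varepsilon\le1$, the set $\mathcal M_k$ contains a Hellinger $\varepsilon$-net whose cardinality has logarithm at most $e^{Ck^\gamma}\varepsilon^{-1/\alpha}$.*

*Proof* **Step 1: reduction to a cell.** Write $p_G^k=\sum_aw_ap_a$, where $p_a$ is a mixture over the cell $a$. We have

$$h\Big(\sum w_ap_a,\sum w'_ap'_a\Big)\le\|\sqrt w-\sqrt{w'}\|_{l^2}+\max_ah(p_a,p'_a).$$

There are at most $e^{CD}$ cells, so discretizing $\sqrt w$ costs at most $e^{CD}\ln(2/\varepsilon)$ in entropy. It remains to prove the bound for priors carried by one cell.

**Step 2: reduction to a Hilbert norm.** The functions $\phi_G:=\int\ln g\,dG(g)$ are uniformly bounded and uniformly Hölder. Hence the priors split into $\exp(Ck^C)$ classes, within which $\phi_G$ varies by at most $1/k$ in the supremum norm. Since $Ck^C\le e^{C'D}$, it suffices to treat one class.

Choose $G_0$ in that class. Put $z:=\int e^{\phi_{G_0}}\in[1/A,1]$ and $g_0:=e^{\phi_{G_0}}/z$. For $g$ in the cell, Jensen's inequality and (1.2) give

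$$\ln z\ge\int g(\phi_{G_0}-\ln g)=-\int\mathrm{KL}(g,g')\,dG_0(g')\ge-CD^{-2\alpha}.$$

Also $\|\ln g-\phi_{G_0}\|\lesssim D^{-\alpha}$, and therefore $\|g-g_0\|\lesssim D^{-\alpha}$. For every $G$ in the class, Jensen's inequality yields

$$p_G^k\ge(e^{\phi_G})^{\otimes k}\ge e^{-1}z^kg_0^{\otimes k}\ge e^{-CD}g_0^{\otimes k}.$$

Let $\mathcal H:=L^2(dx/g_0)$. Its norm is equivalent to $\|\cdot\|$, because $1/A\le g_0\le A^2$. Within the class,

$$h^2(p_G^k,p_{G'}^k)\le\int\frac{(p_G^k-p_{G'}^k)^2}{p_G^k}\le e^{CD}\|p_G^k-p_{G'}^k\|^2_{\mathcal H^{\otimes k}}.\tag{2.2}$$

**Step 3: a telescoping sum.** Apply the Gram–Schmidt process in $\mathcal H$ to $g_0$, then to the $\psi_i$ with $i\in\Lambda_{l_0}$, and then to $\psi_1,\psi_2,\dots$, omitting dependent vectors. This gives an orthonormal basis $e_0=g_0,e_1,\dots$, and the span of $e_0,\dots,e_{3D+N}$ contains $\psi_1,\dots,\psi_N$. For $l\ge l_0$ define

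$$|u|_l^2:=\sum_{i\ge0}(2+i2^{-l})^{2\tau_1}\langle u,e_i\rangle_{\mathcal H}^2.$$

Lemma 2.1(ii) bounds the distance from $g-g^{[l]}$ to each of these spans. Summing over dyadic ranges of $i$ and using $\tau_1<\tau_2$, we obtain $|g-g^{[l]}|_l\lesssim2^{-l\alpha}$.

For $g$ in the cell, $l\ge l_0$ and $0\le t\le1$, put

$$F_{l_0-1}:=g_0,\quad F_l:=g^{[l]},\quad\Delta_l:=F_l-F_{l-1},\quad F_{l,t}:=F_{l-1}+t\Delta_l.$$

The vector $\Delta_{l_0}$ lies in the span of $e_0,\dots,e_{3D}$ and has norm $\lesssim D^{-\alpha}$. Moreover $|u|_{l+1}\le|u|_l$ and $|u|_{l_0}\le2^{(l-l_0)\tau_1}|u|_l$. Since $\tau_1<\alpha$, it follows that

$$|\Delta_l|_l\lesssim2^{-l\alpha},\qquad|F_{l,t}-g_0|_{l_0}\le\sum_{j\ge l_0}|\Delta_j|_{l_0}\lesssim D^{-\alpha}.\tag{2.3}$$

As $\langle F_{l,t},e_0\rangle_{\mathcal H}=\int F_{l,t}=1$, we also have $1\le\|F_{l,t}\|_{\mathcal H}^k\le e^{CD}$.

Let $\mathrm{Sym}$ be the orthogonal projection onto symmetric tensors. Differentiating $F_{l,t}^{\otimes k}$ in $t$ gives

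$$g^{\otimes k}=g_0^{\otimes k}+k\sum_{l\ge l_0}\mathrm{Sym}\int_0^1\Delta_l\otimes F_{l,t}^{\otimes(k-1)}\,dt.$$

Let $U_l$ be the set of these integrands as $g$ and $t$ vary, and let $T_l$ be its closed convex hull. Then

$$p_G^k\in g_0^{\otimes k}+k\sum_{l\ge l_0}\mathrm{Sym}\,T_l.\tag{2.4}$$

Put $\varrho_l:=e^{C_*D}2^{-l\alpha}$, with $C_*$ large enough for the estimates below. Every vector of $T_l$ has norm at most $\varrho_l$.

**Step 4: linear approximation of $U_l$.** Write $F_{l,t}=e_0+\sum_{j\ge1}u_je_j$. The symmetric $(k-1)$-tensors have an orthonormal basis $(e_\nu)$, indexed by occupation numbers $\nu=(\nu_j)_{j\ge1}$ with $|\nu|\le k-1$. The squared coefficient of $F_{l,t}^{\otimes(k-1)}$ at $e_\nu$ is

$$\frac{(k-1)!}{(k-1-|\nu|)!}\prod_j\frac{u_j^{2\nu_j}}{\nu_j!}\le\prod_j\frac{(ku_j^2)^{\nu_j}}{\nu_j!}.$$

Let $\lambda:=\tau_1/\tau>1$, and give $e_i\otimes e_\nu$ the weight

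$$W_{i,\nu}:=(2+i2^{-l})^\lambda\prod_{j\ge1}(2+j/D)^{\lambda\nu_j}.$$

Then

$$\sum_{i,\nu}W_{i,\nu}^{-1}\le C2^l\prod_{j\ge1}\big(1-(2+j/D)^{-\lambda}\big)^{-1}\le2^le^{CD}.$$

By (2.3), every $y\in U_l$ satisfies

$$\sum_{i,\nu}W_{i,\nu}^{2\tau}\langle y,e_i\otimes e_\nu\rangle^2\le|\Delta_l|_l^2\exp\big(k|F_{l,t}-g_0|_{l_0}^2\big)\le e^{CD}2^{-2l\alpha}.$$

For an integer $B\ge1$, let $\Pi$ project onto the $2^lB$ basis vectors of least weight. By the first estimate, all other weights are at least $Be^{-CD}$. The second then gives

$$\|y-\Pi y\|_{\mathcal H^{\otimes k}}\le\varrho_lB^{-\tau},\qquad y\in U_l.\tag{2.5}$$

**Step 5: covering $T_l$.** Put $\eta:=B^{-\tau-1/2}$. The set $\Pi T_l$ is covered by $(3/\eta)^{2^lB}$ balls of radius $\varrho_l\eta$.

Both $\Delta_l$ and $F_{l,t}$ lie in the span of $g_0$ and $\{\psi_i:i\in\Lambda_l(g)\}$. Record $\Lambda_l(g)$, and record these two vectors to accuracies $2^{-l\alpha}\eta$ and $\eta$. Changing one tensor factor at a time shows that the record determines $\Delta_l\otimes F_{l,t}^{\otimes(k-1)}$ to within $ke^{CD}2^{-l\alpha}\eta\le\varrho_l\eta$. Thus $U_l$ is covered by $\exp(C2^l\ln(2B))$ balls of radius $\varrho_l\eta$.

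By (2.5) and Maurey's lemma, each point of $(\mathrm{Id}-\Pi)T_l$ is within $2\varrho_l\eta$ of an average of $B$ points of $(\mathrm{Id}-\Pi)U_l$. Altogether, $T_l$ is covered by

$$\exp\big(C2^lB\ln(2B)\big)\ \text{ balls of radius }\ 4\varrho_lB^{-\tau-1/2}.$$

**Step 6: summing over levels.** By (2.1) there is $\theta<1$ with $\theta(\tau+1/2)>\alpha$. Given $J\ge l_0$, use $B=\lceil2^{\theta(J-l)}\rceil$ for $l\le J$, and approximate $T_l$ by $0$ for $l>J$. This covers the set in (2.4) with radius at most

$$ke^{CD}\Big(\sum_{l\le J}2^{-l\alpha-\theta(\tau+1/2)(J-l)}+\sum_{l>J}2^{-l\alpha}\Big)\le e^{C'D}2^{-J\alpha}.$$

The logarithm of the number of balls is $\lesssim\sum_{l\le J}2^l2^{\theta(J-l)}(J-l+1)\lesssim2^J$. Select a mixture of the class in each ball that contains one. By (2.2), these mixtures form a Hellinger $\varepsilon/2$-net for some $J$ with $2^J\le e^{CD}\varepsilon^{-1/\alpha}$. $\square$

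**Lemma 2.4** *Let $n$ be large, $0\le k\le n$ and $1/n\le\varepsilon\le1$. For every prior $G$ there is $\delta\in\mathcal D_{n,k}$ with*

$$\int\|\delta-\delta_G^k\|^2p_G^k\le16A\varepsilon^2,\qquad L(\delta)\le e^{C_1(k+1)^\gamma}\varepsilon^{-1/\alpha}+C\ln n.$$

*Proof* Fix a rational $r'\in(1,r]$ with $s>d/r'$, and an integer $H'\ge H$. Take grid values $s'\in[s-1/n,s]$ and $\varepsilon'\in[\varepsilon/2,\varepsilon]$. The corresponding class contains $\mathcal F$.

The constants in Lemma 2.3 are uniform for $s'$ near $s$, since the same $\tau,\tau_1,\tau_2,\theta$ and Hölder exponent can be used. Replacing $s$ by $s'$ changes $(k+1)^\gamma$ and $\varepsilon^{-1/\alpha}$ by bounded factors. Hence there is $G'$ with $h(p_G^{k+1},p_{G'}^{k+1})\le\varepsilon$ such that $\delta:=\delta^k_{G'}$ has the required weight. By the triangle inequality,

$$\Big(\int h^2(\delta_G^k,\delta_{G'}^k)\,p_G^k\Big)^{1/2}\le h(p_G^{k+1},p_{G'}^{k+1})+h(p_G^k,p_{G'}^k)\le2\varepsilon.$$

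Now apply (1.2). $\square$

The selection argument is standard; compare [2]. It rests on the following inequality.

**Bernstein's inequality** *If the $Z_i$ are independent, $|Z_i|\le M$ and $\sum EZ_i^2\le V$, then $|\sum(Z_i-EZ_i)|\le\sqrt{2Vx}+Mx$ with probability at least $1-2e^{-x}$.*

**Lemma 2.5** *Let $\xi_1,\dots,\xi_M$ be independent, and let $(\ell_\delta)$ be a finite family of functions with $\sum e^{-L(\delta)}\le1$. Put $\mathcal E(\delta):=\sum_iE\ell_\delta(\xi_i)$. Suppose that $|\ell_\delta|\le16A$ and $\sum_iE\ell_\delta(\xi_i)^2\le16A\,\mathcal E(\delta)$. If $\hat\delta$ minimizes $\sum_i\ell_\delta(\xi_i)+32AL(\delta)$, then with probability at least $1-2e^{-t}$,*

$$\mathcal E(\hat\delta)\le\min_\delta\{3\mathcal E(\delta)+128A(L(\delta)+t)\}.$$

*Proof* By Bernstein's inequality and a union bound, with that probability

$$\Big|\sum_i\ell_\delta(\xi_i)-\mathcal E(\delta)\Big|\le\tfrac12\mathcal E(\delta)+32A(L(\delta)+t)\quad\text{for all }\delta.$$

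Apply this to $\hat\delta$ and to $\delta$, and use the minimizing property. $\square$

For $g,g'\in\mathcal P$ and $X$ with density $g''\in\mathcal P$, the variable $Z=\Phi(g,X)-\Phi(g',X)$ satisfies

$$|Z|\le3A,\qquad EZ=\|g-g''\|^2-\|g'-g''\|^2,\qquad EZ^2\le16A\|g-g'\|^2.\tag{2.6}$$

Take $g'=g''\in\mathcal F$, and use Lemma 2.4 for $\mathcal D_{k,0}$ with $\varepsilon=k^{-\beta/2}$. Integrating Lemma 2.5 over $t$ gives

$$\sup_{g\in\mathcal F}\int\|\delta_k^{\rm own}-g\|^2g^{\otimes k}\lesssim(k+1)^{-\beta}.\tag{2.7}$$

We also use the *Poisson model*, in which the sample size is Poisson with mean $n$. There the $S_v$ are independent and $P(N_v=k)=\mathrm{po}_k(n\pi_v)$, where $\mathrm{po}_k(\mu):=e^{-\mu}\mu^k/k!$. Our model is the Poisson model conditioned on the sample size being $n$, so

$$P(\cdot)\le3\sqrt n\,P_{\rm Poisson}(\cdot).\tag{2.8}$$

For a Poisson or binomial variable $N$ with mean $\mu$, the inequalities of Chernoff and Jensen give

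$$P(N\ge x)\le e^{-x}\ \ (x\ge8\mu),\qquad P(N\le x)\le e^{-3x}\ \ (\mu\ge8x),\qquad E(N+1)^{-\beta}\le\mu^{-\beta}.\tag{2.9}$$

Finally, we compare the oracle with a rule that looks at one category at a time. This strategy comes from [10, 13], and the comparison in [13] is also information-theoretic. We need one cited result.

**The Han–Niles-Weed inequality** ([12, Theorem 1.2]) *Let $Q_1,\dots,Q_M$ have densities $q_u$. Let $\mathbb P'$ be the average of $\bigotimes_uQ_{\sigma u}$ over all permutations $\sigma$, and let $\mathbb Q:=(M^{-1}\sum_uQ_u)^{\otimes M}$. Suppose that $\int\sqrt{q_uq_v}\ge a>0$ for all $u,v$, and that*

$$\int\frac{\sum_u\rho_uq_u^2}{\sum_u\rho_uq_u}\le\mathsf C$$

*for every probability vector $\rho$. Then $1+\chi^2(\mathbb P',\mathbb Q)\le(e/a^2)^{\mathsf C}$.*

Fix $\kappa\ge1$ and put $V:=\{v:n\pi_v\le\kappa\}$. Draw $\sigma$ uniformly from the permutations that fix all labels outside $V$, and then draw $n$ observations from $f(x,\sigma v)$. Denote expectation in this experiment by $\mathbb E$, and set

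$$f_v^\circ:=\frac{\mathbb E[\pi_{\sigma v}f_{\sigma v}\mid\text{data}]}{\mathbb E[\pi_{\sigma v}\mid\text{data}]}.$$

If $V\ne\emptyset$, let $\bar\delta_k$ be the Bayes $k$-rule of the prior giving each $f_v$, $v\in V$, a mass proportional to $\pi_v\mathrm{po}_k(n\pi_v)$.

**Lemma 2.6** *For $n\ge2$,*

$$\sum_{v\in V}\mathbb E\,\pi_{\sigma v}\|f_v^\circ-\bar\delta_{N_v}(S_v)\|^2\le e^{C\kappa^\gamma}\frac{\ln n}n.$$

*Proof* Attach an auxiliary observation $Z_v$ to each $v\in V$. Given $\sigma$, these are independent of each other and of the data. With probability $n\pi_{\sigma v}/(2\kappa)\le1/2$, the variable $Z_v$ is drawn from $f_{\sigma v}$; otherwise it is a blank symbol.

Let $\mathbb P$ be the law of $(S_v,Z_v)_{v\in V}$. Let $Q_u$ be the law of $(S_u,Z_u)$ in the Poisson model with $\sigma=\mathrm{id}$, and form $\mathbb P'$ and $\mathbb Q$ from $(Q_u)_{u\in V}$. By (2.8), $\mathbb P\le3\sqrt n\,\mathbb P'$.

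Each $Q_u$ gives mass at least $e^{-\kappa}/2$ to an empty list with a blank symbol, so we may take $a=e^{-\kappa}/2$. On lists of length $k$, the density $q_u$ is a multiple of $f_u^{\otimes k}$ if $Z_u$ is blank, and of $f_u^{\otimes(k+1)}$ otherwise. The multiplier is at most $\mathrm{po}_k(n\pi_u)$. In $q_u^2$, bound one copy of the multiplier by its maximum over $u$, and absorb the other into the prior. Lemma 2.2 and (2.9) then allow

$$\mathsf C=2\sum_{k\ge0}\max_{u\in V}\mathrm{po}_k(n\pi_u)\,e^{C(k+1)^\gamma}\le e^{C'\kappa^\gamma}.$$

Consequently,

$$\mathrm{KL}(\mathbb P,\mathbb Q)\le\ln\big(9n(1+\chi^2(\mathbb P',\mathbb Q))\big)\le\ln(9n)+e^{C\kappa^\gamma}.\tag{2.10}$$

The posterior of $\sigma$ depends on the data only through $S:=(S_v)_{v\in V}$. Hence

$$\mathbb P(Z_v\in dx\mid S)=\frac n{2\kappa}\,\mathbb E[\pi_{\sigma v}\mid S]\,f_v^\circ(x)\,dx.$$

Under $\mathbb Q$ the $Z_v$ are independent given $S$, and a nonblank $Z_v$ has conditional density $\bar\delta_{N_v}(S_v)$. The chain rule and superadditivity of the divergence from a product measure give

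$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\sum_{v\in V}\mathbb E\,\mathrm{KL}(\mathbb P_{Z_v|S},\mathbb Q_{Z_v|S})\ge\frac n{2\kappa}\sum_{v\in V}\mathbb E\,\pi_{\sigma v}\mathrm{KL}\big(f_v^\circ,\bar\delta_{N_v}(S_v)\big).$$

Combine this with (1.2) and (2.10). $\square$

## 3 Proof of the lower bound

We use one half of the cube to identify a category's type and the other half to make estimation hard. Put $\Omega^-:=\{x\in\Omega:x_1<1/2\}$ and $\Omega^+:=\Omega\setminus\Omega^-$.

For $y\ge1$ choose a level containing $\sim y^\gamma$ wavelets. From it take $J(y)\sim y^\gamma$ wavelets $\psi^-_{y,i}$ with disjoint supports in $\Omega^-$, and as many $\psi^+_{y,i}$ in $\Omega^+$, where $J(y)\ge8$. For $\xi\in\{-1,1\}^{J(y)}$ define

$$u^\pm_{y,\xi}:=c_0y^{-1/2}\sum_i\xi_i\psi^\pm_{y,i}.$$

These functions have integral zero, Besov norm $\lesssim c_0$ and supremum norm $\lesssim c_0y^{-\beta/2}$. Fix $c_0\le1/(4\sqrt A)$ so small that adding at most two of them to $1$ gives a member of $\mathcal F$. Put $\rho(y):=\|u^\pm_{y,\xi}\|^2\sim y^{-\beta}$.

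The first lemma is Assouad's argument [24].

**Lemma 3.1** *Let $w\ge1/n$, and draw $f_1,\dots,f_m\in\mathcal F$ as follows. First draw a set $U$ of labels with $E\sum_{v\in U}\pi_v\le2w$, the densities with labels outside $U$, and the restrictions of the others to $\Omega^-$. Then draw an independent uniform $\xi$, and let $f_v=1+u^+_{nw,\xi}$ on $\Omega^+$ for $v\in U$. Every estimator $\tilde g$ satisfies*

$$E\int_{\Omega^+}(\tilde g-1-u^+_{nw,\xi})^2\ge\rho(nw)/4.$$

*Proof* Condition on the first draw and on all signs but one. By (1.2), the two possible sample laws have divergence at most $4Ac_0^2w^{-1}\sum_{v\in U}\pi_v$. By the inequalities of Pinsker and Jensen, their expected total variation distance is at most $2c_0\sqrt A\le1/2$. So the sign of the corresponding coefficient of $\tilde g$ is wrong with probability at least $1/4$. Each wrong sign costs at least $c_0^2/(nw)$. Sum over the $J(nw)$ signs. $\square$

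**Lemma 3.2** *There are $c_2>0$ and $\kappa_0\ge1$ with the following property. For $\kappa\ge\kappa_0$ and $M\le e^{c_2\kappa^\gamma}$ there are functions $t_1,\dots,t_M$ of the form $u^-_{\kappa,\xi}$, called tags, and a map $\hat z$ from finite lists to $\{1,\dots,M\}$, such that*

$$P(\hat z(S_v)\ne z)\le e^{-c_2\kappa^\gamma}\le1/32$$

*whenever $f_v=1+t_z$ on $\Omega^-$ and either $n\pi_v\ge\kappa$ or $z=1$.*

*Proof* The Varshamov–Gilbert lemma [24] gives at least $2^{J(\kappa)/8}$ sign vectors at mutual Hamming distance at least $J(\kappa)/8$. Take the tags from these. Put $\hat z(S):=1$ if $S$ has fewer than $\kappa/8$ entries. Otherwise let $\hat z(S)$ maximize $\sum_{x\in S}t_z(x)$ over $z$.

For $z'\ne z$ and $X$ drawn from $f_v$, the variable $(t_z-t_{z'})(X)$ has mean $\|t_z-t_{z'}\|^2/2\gtrsim\kappa^{-\beta}$ and modulus $\lesssim\kappa^{-\beta/2}$. By Hoeffding's inequality and (2.9), the error probability is at most $Me^{-c\kappa^\gamma}+e^{-3\kappa/8}$. Choose $c_2$ small and $\kappa_0$ large. $\square$

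*Proof of Theorem 1.1* Write $\mathfrak R=\mathfrak R(n,\pi)$. We average the regret over three random choices of $(f_v)$.

**A common density.** Let every $f_v$ equal $1+u^+_{n,\xi}$. Then $R^*(f)=0$, and Lemma 3.1 with $w=1$ gives

$$\mathfrak R\gtrsim n^{-\beta}.\tag{3.1}$$

This proves the theorem for bounded $n$. From now on $n$ is large, and $K_0:=(c_2^{-1}\ln(n+1))^{1/\gamma}\ge\kappa_0$.

**Large categories.** There are at most $n$ labels with $n\pi_v\ge K_0$. Apply Lemma 3.2 with $\kappa=K_0$ and $M=n+1$. Give these labels distinct tags $t_{z_v}$, $z_v\ge2$, and put

$$f_v:=1+t_{z_v}+u^+_{n\pi_v,\xi_v}$$

with independent uniform $\xi_v$. Put $f_v:=1+t_1$ for all other labels.

The estimator that returns the true density carrying the tag $\hat z(S_v)$, or $1$ if that tag is unused, is symmetric. Hence $R^*(f)\le2A/n$. Apply Lemma 3.1 with $U=\{v\}$ and $w=\pi_v$, and absorb $2A/n$ using (3.1). This gives

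$$\mathfrak R\gtrsim\sum_{v:\,n\pi_v\ge K_0}\pi_v(n\pi_v)^{-\beta}.\tag{3.2}$$

**Intermediate categories.** Let $\kappa_0\le\kappa<K_0$ and $M:=\lfloor e^{c_2\kappa^\gamma/2}\rfloor\le\sqrt{n+1}$. Draw uniform sign vectors $\xi_1,\dots,\xi_M$ and uniform types $z_v\in\{1,\dots,M\}$, all independently. With the tags of Lemma 3.2, put

$$f_v:=1+t_{z_v}+u^+_{n/M,\xi_{z_v}}\quad\text{for every }v.$$

Let $f_v^\xi$ be the conditional mean of $f_v$ given the data and $\xi_1,\dots,\xi_M$. For fixed $\xi_1,\dots,\xi_M$ it is a function of $S_v$ alone, the same for every $v$. It is thus a symmetric estimator, and its risk is at least $R^*(f)$. The average regret of any $\tilde f$ is therefore at least

$$\sum_v\pi_v\int_\Omega E\big[(\tilde f_v-f_v)^2-(f_v^\xi-f_v)^2\big].$$

Each expectation is nonnegative, because $f^\xi_v$ is a conditional mean. So we may keep only $\Omega^+$ and the labels with $\kappa\le n\pi_v<2\kappa$.

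For such a label, $\pi_v\le1/M$, and $U=\{v':z_{v'}=z_v\}$ has expected mass at most $2/M$. Lemma 3.1 with $w=1/M$ bounds the first term from below by $\rho(n/M)/4$. On $\Omega^+$, the conditional mean is at least as accurate as $1+u^+_{n/M,\xi_{\hat z(S_v)}}$. By Lemma 3.2, the second term is at most $4\rho(n/M)/32$. Hence

$$\mathfrak R\gtrsim n^{-\beta}e^{\beta c_2\kappa^\gamma/2}\sum_{v:\,\kappa\le n\pi_v<2\kappa}\pi_v.\tag{3.3}$$

Now take $c\le c_2/8$. The terms of $\Psi_c$ with $n\pi_v<\kappa_0$ are controlled by (3.1), and those with $n\pi_v\ge K_0$ by (3.2). By (3.3), the terms with $\kappa\le n\pi_v<2\kappa$ total at most $Ce^{-\beta c_2\kappa^\gamma/4}\,\mathfrak R$. Summing over $\kappa=2^j\kappa_0<K_0$ gives $\Psi_c\lesssim\mathfrak R$. $\square$

## 4 Proofs of the upper bounds

*Proof of Theorem 1.2* The risk is at most $2A$ and $\Psi_C\ge n^{-\beta}$, so we may assume that $n$ is large. Put

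$$K:=(c_1\ln n)^{1/\gamma},\qquad\kappa:=8K,\qquad C_2:=2\alpha(C_1+1),$$

with $C_1$ from Lemma 2.4. Choose $c_1>0$ so small that the bound in Lemma 2.6 is at most $n^{-\beta}$ and $e^{C_2(K+1)^\gamma}\le n^{\beta/2}$. For large $n$ we also have $K\le K_1$, $e^{-K}\le1/n$ and $K_1^2(\ln n)/n\le n^{-\beta}$. We use $V,\sigma,f^\circ_v,\bar\delta_k$ as in Lemma 2.6.

**Step 1: decomposition.** A symmetric estimator has the same risk under every relabelling. So for symmetric $\tilde f$, the definition of $f_v^\circ$ gives

$$R(\tilde f,f)=\sum_v\mathbb E\,\pi_{\sigma v}\|\tilde f_v-f_v^\circ\|^2+\sum_v\mathbb E\,\pi_{\sigma v}\|f_v^\circ-f_{\sigma v}\|^2.$$

Therefore

$$R(\hat f,f)-R^*(f)\le\mathcal T:=\sum_v\mathbb E\,\pi_{\sigma v}\|\hat f_v-f_v^\circ\|^2.\tag{4.1}$$

The orthogonal decomposition holds for each $v$ conditionally on the data. Hence, when $N_v>K$ or $v\notin V$, replacing $f^\circ_v$ by $f_{\sigma v}$ can only increase $\mathcal T$. In the remaining terms insert $\bar\delta_{N_v}(S_v)$. Lemma 2.6 and the symmetry of $\hat f$ give $\mathcal T\le\mathcal T_1+2\mathcal T_2+2n^{-\beta}$, where

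$$\mathcal T_1:=\sum_v\pi_vE\|\hat f_v-f_v\|^21_{\{N_v>K\text{ or }v\notin V\}},$$

$$\mathcal T_2:=\sum_{v\in V}\pi_vE\|\hat f_v-\bar\delta_{N_v}(S_v)\|^21_{\{N_v\le K\}}.$$

**Step 2: selection in the Poisson model.** Let $k\le K_1$. Put $\omega_{v,k}:=\pi_v\mathrm{po}_k(n\pi_v)$ and $\omega_k:=\sum_v\omega_{v,k}$. Let $\delta_k^*$ be the Bayes $k$-rule of the prior giving $f_v$ the mass $\omega_{v,k}/\omega_k$. Define

$$\mathcal R_k(\delta):=\sum_v\omega_{v,k}\int\|\delta-f_v\|^2f_v^{\otimes k},$$

$$\mathcal E_k(\delta):=\mathcal R_k(\delta)-\mathcal R_k(\delta_k^*)=\sum_v\omega_{v,k}\int\|\delta-\delta_k^*\|^2f_v^{\otimes k}.$$

Apply Lemma 2.5 to the independent lists $S_v$. Take $\ell_\delta=0$ on lists whose length is not $k+1$, and

$$\ell_\delta(x_1,\dots,x_{k+1}):=\Phi(\delta(x_1,\dots,x_k),x_{k+1})-\Phi(\delta_k^*(x_1,\dots,x_k),x_{k+1}).$$

Since $\mathrm{po}_{k+1}(n\pi_v)=n\omega_{v,k}/(k+1)$, (2.6) verifies the hypotheses with $\mathcal E=n\mathcal E_k/(k+1)$. So, with Poisson probability at least $1-2n^{-2}$,

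$$\mathcal E_k(\hat\delta_k)\le\min_\delta\Big\{3\mathcal E_k(\delta)+C\,\frac{k+1}n\,(L(\delta)+\ln n)\Big\}.\tag{4.2}$$

**Step 3: return to a fixed sample size.** Let $k\le K_1$, let $\eta_1,\dots,\eta_m$ be fixed $k$-rules, and put

$$\mathcal L(\delta):=\sum_v\omega_{v,k}\int\|\delta-\eta_v\|^2f_v^{\otimes k}.$$

Suppose that $\mathcal L(\hat\delta_k)\le a$ with Poisson probability at least $1-2n^{-2}$. We claim that, in the original model,

$$E\sum_v\pi_v\|\hat f_v-\eta_v(S_v)\|^21_{\{N_v=k\}}\le3a+CK_1\frac{\ln n}n.\tag{4.3}$$

By (2.9), labels with $n\pi_v>8K_1$ contribute at most $2Ae^{-3K_1}$. For the other labels, work first in the Poisson model. Condition on the set of labels with count $k+1$ and on their lists. This fixes $\hat\delta_k$ and leaves the remaining lists independent. Since $\mathrm{po}_{k+1}\le1/e$, the conditional probability of $N_v=k$ is at most $2\,\mathrm{po}_k(n\pi_v)$.

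The summands thus lie in $[0,16AK_1/n]$, and their conditional means total at most $2\mathcal L(\hat\delta_k)$. By Bernstein's inequality, their sum is at most $3a+CK_1(\ln n)/n$ outside an event of Poisson probability at most $4n^{-2}$. By (2.8), that event has probability at most $12n^{-3/2}$ in the original model. The sum never exceeds $2A$, so (4.3) follows.

**Step 4: the term $\mathcal T_1$.** For $K<k\le K_1$, take $\delta=\delta_k^{\rm own}$ in (4.2). With (2.7), this gives

$$\mathcal R_k(\hat\delta_k)\le3\mathcal R_k(\delta_k^{\rm own})+CK_1\frac{\ln n}n\lesssim\omega_k(k+1)^{-\beta}+K_1\frac{\ln n}n.$$

Apply (4.3) with the constant rules $\eta_v=f_v$. For $k>K_1$ apply (2.7) directly. For $v\notin V$, (2.9) gives $P(N_v\le K)\le1/n$. Let $N'_v$ be Poisson with mean $n\pi_v$. Summing over $k$ yields

$$\mathcal T_1\lesssim n^{-\beta}+\sum_v\pi_vE\big[(N_v'+1)^{-\beta}1_{\{N_v'>K\}}+(N_v+1)^{-\beta}1_{\{N_v>K\}}\big].$$

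By (2.9),

$$\mathcal T_1\lesssim n^{-\beta}+\sum_{v:\,n\pi_v\ge K/8}\pi_v(n\pi_v)^{-\beta}.$$

In the last sum, $\pi_v^{-1}\le n\le e^{C(n\pi_v)^\gamma}$ once $C\ge8/c_1$. Hence $\mathcal T_1\lesssim\Psi_C$.

**Step 5: the term $\mathcal T_2$.** We may assume that $V\ne\emptyset$. Let $k\le K$. The rule $\bar\delta_k$ minimizes the part of $\mathcal R_k$ with $v\in V$, so

$$\mathcal E_k(\bar\delta_k)\le2A\sum_{v\notin V}\omega_{v,k}\le2A/n.$$

Apply Lemma 2.4 to the prior of $\delta^*_k$ with $\varepsilon_k^2:=n^{-\beta}e^{C_2(k+1)^\gamma}$. By the choice of $c_1$, we have $1/n\le\varepsilon_k\le1$. Also $\varepsilon_k^{-1/\alpha}=n^\gamma e^{-(C_1+1)(k+1)^\gamma}$. Thus (4.2) gives

$$\mathcal E_k(\hat\delta_k)\lesssim\omega_k\varepsilon_k^2+n^{-\beta}(k+1)e^{-(k+1)^\gamma}+K_1\frac{\ln n}n.$$

Use (4.3) with $\eta_v=\bar\delta_k$, for which $\mathcal L(\delta)\le2\mathcal E_k(\delta)+2\mathcal E_k(\bar\delta_k)$. Summing over $k\le K$ gives

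$$\mathcal T_2\lesssim n^{-\beta}+n^{-\beta}\sum_v\pi_va_v,\qquad a_v:=E\big[e^{C_2(N_v'+1)^\gamma}1_{\{N_v'\le K\}}\big].$$

Splitting at $N'_v=8n\pi_v$ and using (2.9) shows that $a_v\lesssim e^{C(n\pi_v)^\gamma}$. For $v\in V$ we also have $a_v\le n^{\beta/2}\le\pi_v^{-\beta}$. For $v\notin V$ we have $a_v\le n^{\beta/2}e^{-3K}\le1$. After enlarging $C$,

$$a_v\lesssim\min\{\pi_v^{-1},e^{C(n\pi_v)^\gamma}\}^\beta\quad\text{for all }v.$$

Hence $\mathcal T_2\lesssim\Psi_C$. We have proved

$$\mathcal T\le C\,\Psi_C(n,\pi),\tag{4.4}$$

and the theorem follows from (4.1). $\square$

*Proof of Corollary 1.1* The terms of $\Psi_C$ with $C(n\pi_v)^\gamma\le\frac12\ln n$ total at most $n^{-\beta/2}$. Every other term is at most $\pi_v(n\pi_v)^{-\beta}\lesssim\pi_v(\ln n)^{-\beta/\gamma}$. Since $\beta/\gamma=2s/d$, this gives the uniform upper bound.

For uniform $\pi$,

$$\Psi_a(n,\pi)=\big(n^{-1}\min\{m,e^{a(n/m)^\gamma}\}\big)^\beta,$$

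and the three cases follow from Theorems 1.1 and 1.2. For large $n$, the first case with $m=\lfloor cm_n\rfloor$ gives the lower bound $(\ln n)^{-2s/d}$. For bounded $n$, use (3.1). $\square$

*Proof of Corollary 1.2* For a family $u=(u_v)$ of random functions put

$$[u]_p:=\Big(\sum_v\mathbb E\,\pi_{\sigma v}\|u_v\|_p^p\Big)^{1/p}.$$

For symmetric $\tilde f$ we have $R_p(\tilde f,f)=[\tilde f-f_\sigma]_p$, where $f_\sigma:=(f_{\sigma v})_v$. Since $f^\circ_v$ is a weighted conditional mean, Jensen's inequality gives $[\tilde f-f^\circ]_p\le R_p(\tilde f,f)$. Hence

$$R_p(\hat f,f)\le[\hat f-f^\circ]_p+2R_p(\tilde f,f).$$

The first term is at most $\mathcal T^{1/2}$ for $p\le2$, and at most $(A^{p-2}\mathcal T)^{1/p}$ for $p>2$.

For the Kullback loss, the definition of $f_v^\circ$ gives

$$R_{\rm KL}(\tilde f,f)=\sum_v\mathbb E\,\pi_{\sigma v}\mathrm{KL}(f_{\sigma v},f_v^\circ)+\sum_v\mathbb E\,\pi_{\sigma v}\mathrm{KL}(f_v^\circ,\tilde f_v).$$

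The first sum does not depend on $\tilde f$. The second is nonnegative, and for $\tilde f=\hat f$ it is at most $A\mathcal T$ by (1.2). Both assertions now follow from (4.4). $\square$
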